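# Is Augmentation Necessary? Delayed Feature Learning in Contrastive Learning Without Augmentations

Claude

*Autonomous unpublished manuscript*

## Abstract

What does a contrastive learner do after its loss has converged? Can it learn the right features when the two views of a sample are identical? In the sparse coding model of Wen and Li (2021), the accepted answer is that a network trained without augmentation learns dense noise and keeps it.

We show that in this very model, with its own weight decay, the failure is temporary. The loss converges on dense features. Then, while the loss stays constant, the network exchanges them for sparse features. We determine the onset of this exchange with its leading constant, and the logarithmic law that it follows afterwards. This disproves the no-augmentation theorem of Wen and Li as stated. We then prove that if the biases are raised after the exchange, the same ReLU network recovers every dictionary atom with no augmentation at all. Each surviving neuron carries a single atom, the recovery persists for all later time, and the atoms need not be spread over the input coordinates. Finally, we find the threshold at which anisotropy of the noise stops the exchange. It lies far below the threshold suggested by principal component analysis.

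## 1 Introduction

Contrastive learning trains a network to match two views of a sample and to separate different samples. Wen and Li [1] gave an influential account of why the views should differ. Their data consist of a sparse signal and a much larger dense noise. They state two theorems: with random masking, a ReLU network learns the sparse features, and without augmentation, it learns the noise. The pair is cited as showing that augmentation is necessary [2].

The negative theorem rests on a comparison of growth rates. Without augmentation, sparse directions grow only slightly faster than dense ones, and the loss converges before the difference matters. This describes the network at the moment of convergence. But the objective includes weight decay, so the contrastive gradient does not vanish at that moment.

> **Fundamental Questions**
>
> 1. After the unaugmented loss has converged, do the features keep changing? If so, toward what, and how fast?
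> 2. Can the same network, loss and hyperparameters recover the dictionary without any augmentation?

### 1.1 Our Contributions

We study the population training dynamics of [1] in continuous time. There are $d$ atoms in dimension $d_1\gg d$. Each atom is active with probability $p$, the noise has variance $\sigma^2\gg p$, and the weight decay is $\lambda$.

**Theoretical results.**

1. **The network forgets the noise at constant loss.** The loss reaches a plateau by time $1/\lambda$. The sparse features hold a polynomially small share of the weight until time
$$(1+o(1))\,\frac{\sigma^2\log(d_1/d)}{2p\lambda}.$$
Their share then grows linearly in $\log t$ until it reaches one.
2. **Augmentation is not needed to recover the dictionary.** With a postponed and slightly modified version of the hand-set bias schedule of [1], every atom is learned and every surviving neuron is a singleton. Both downstream tasks of [1] become solvable by a linear readout.
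3. **The dynamics differ from PCA.** Give the dense directions an extra variance $\nu$. PCA selects the sparse subspace whenever $\nu<p$. Contrastive learning completes the exchange only when $\nu\le p\,e^{-\Theta(\sqrt{\log d})}$, and we identify the exponent to leading order.

One mechanism underlies these results.

> **Feature Turnover**
>
> On the loss plateau, weight decay removes weight from all features at the same rate, and the contrastive gradient puts it back. Any persistent preference in what is put back eventually determines the representation.

### 1.2 Related Work

**Contrastive learning.** Our model is that of Wen and Li [1]. We also borrow their gradual increase of the biases and their classification of neurons by luck at initialization, which follows Allen-Zhu and Li [3]. Later analyses on sparse coding data use augmented views or views with independent noise [2, 4].

Linear contrastive learning has been related to PCA by Tian [5] and by Ji et al. [6], who show that masking helps when the noise is heteroskedastic. These connections suggest that isotropic noise might be removable without masking. They do not determine the trajectory of the saturated InfoNCE loss, and our third result shows that the PCA prediction for it is wrong. They also concern subspaces rather than individual atoms. Feature suppression is studied in [7, 8, 9]. In non-contrastive learning, weight decay is known to discard features that augmentation has weakened [10].

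**Optimization with weight decay.** Improvement long after the training loss has converged is known as grokking [11]. The idea that weight decay drives such a slow second phase is due to this literature [12, 13, 14, 15, 16]. In particular, Boursier et al. [14] describe the slow phase of a bounded gradient flow in fixed dimension as $\lambda\to0$. Here the dimension grows with $1/\lambda$, and the stop-gradient means that the dynamics are not the gradient flow of the loss. To our knowledge, neither the law of the delay nor dictionary recovery from identical views has been proved before.

## 2 Problem Setup

**Notations.** We write $L=\log d$ and take $d\to\infty$. The symbols $\widetilde O,\widetilde\Omega$ hide powers of $L$. An event has *overwhelming probability* if it fails with probability $d^{-\omega(1)}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\log_+=\max\{\log,0\}$.

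### 2.1 Data Distribution

**Definition 2.1 (sparse coding model).** A sample is $x=Mz+\xi\in\mathbb R^{d_1}$, where $d^{1.01}\le d_1\le\mathrm{poly}(d)$ and:

- $M=[M_1,\dots,M_d]$ has orthonormal columns.
- The $z_j\in\{-1,0,1\}$ are independent and symmetric, with $\Pr(z_j\ne0)=p=\Theta(\log L/d)$.
- $\xi\sim\mathcal N\big(0,\sigma^2I+\nu(I-MM^\top)\big)$ is independent of $z$, with $\sigma^2=\Theta(\sqrt L/d)$ and $0\le\nu\le p/2$.

The model of [1] is the case $\nu=0$. It also assumes $\|M_j\|_\infty\le\widetilde O(d_1^{-1/2})$, which we do not need.

### 2.2 Learner Network and Contrastive Learning Algorithm

The network is $f=(h_1,\dots,h_m)$, with
$$h_i(x)=\mathrm{ReLU}(\langle w_i,x\rangle-b_i)-\mathrm{ReLU}(-\langle w_i,x\rangle-b_i).$$
Let $W$ be the matrix with rows $w_i$. Its entries are initially independent $\mathcal N(0,\sigma_0^2)$.

The positive pair is $(x,x)$, and the negatives $x_1,\dots,x_N$ are independent samples. The logits, softmax weights and loss are
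$$a_n=\frac{\langle f(x),f(x_n)-f(x)\rangle}{\tau},\qquad \ell_n=\frac{e^{a_n}}{1+\sum_{n'}e^{a_{n'}}},\qquad \mathcal L(f)=\tau\,\mathbb E\log\Big(1+\sum_ne^{a_n}\Big).$$
As in [1], the second argument of each similarity is under a stop-gradient, and the biases are set by hand. The weights therefore follow
$$\dot w_i=\mathbb E[A_i\chi_i\,x]-\lambda w_i,\qquad A_i=\sum_n\ell_n\big(h_i(x)-h_i(x_n)\big),\qquad \chi_i=\mathbf 1_{|\langle w_i,x\rangle|>b_i}.\tag{2.1}$$
Time $t$ corresponds to $t/\eta$ iterations at learning rate $\eta\to0$.

Throughout, we use hyperparameters in the regime of the *augmented* theorem of [1]:
$$m=\lceil d^{1.01}\rceil,\qquad d\le N\le\mathrm{poly}(d),\qquad 1\le\tau\le\mathrm{polylog}(d),\qquad \frac1{\mathrm{poly}(d)}\le\sigma_0^2\le\frac1{md_1}.$$

## 3 Main Results

### 3.1 Contrastive Learning Forgets the Dense Features

We first leave the biases at their initial value, zero. Define the share of the weight held by the sparse features, and two scales:
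$$\phi(t)=\frac{\|W(t)M\|_F^2}{\|W(t)\|_F^2},\qquad t_*=\frac{\sigma^2\log(d_1/d)}{2(p-\nu)\lambda},\qquad \beta_*=\frac{\log(N\sigma^2/\lambda)}{d\sigma^2}.$$

**Theorem 3.1 (feature turnover).** Let $1/\mathrm{poly}(d)\le\lambda\le d^{-1.001}$, $b_i\equiv0$ and $T=d^{0.0001}/\lambda$. With probability $1-o(1)$ over the initialization, the following hold uniformly for $t\le T$.

- **(a)** If $t\ge1/\lambda$, then $\mathcal L(f_t)=(1+o(1))\,\tau\lambda/\sigma^2$.
- **(b)** $\phi(t)=(d/d_1)^{\max\{1-t/t_*,\,0\}+o(1)}$.
- **(c)** With the convention $p/0=\infty$,
$$\phi(t)=\min\Big\{1,\ \frac{\log_+\min\{\lambda t,\ p/\nu\}}{\beta_*}\Big\}+o(1).$$
- **(d)** If $\nu=0$ and $t\ge e^{2\beta_*}/\lambda$, then $\phi(t)\ge1-d^{-\omega(1)}$.

Since $\beta_*=\Theta(\sqrt L)$, the exchange is complete at time $d^{o(1)}/\lambda$ when $\nu=0$. Since $t_*\gg1/\lambda$, it takes place on the plateau in (a).

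**Remark 3.2 (the negative theorem of [1]).** Theorem 3.2 of [1] allows any $\lambda\le O(1/d)$, zero biases and an arbitrarily small learning rate. It asserts that $f_t(x)$ and $f_t(\xi)$ have cosine $1-1/\mathrm{poly}(d)$ at all late times. It is derived from Fact F.4 there, which says that the weights are almost entirely dense at every iteration.

Part (b) confirms that the dense features dominate before $(1-\varepsilon)t_*$. Part (d) contradicts Fact F.4. In the situation of (d), the cosine equals $1-\Theta(\log L/\sqrt L)$ for most inputs (Appendix B), which contradicts the theorem itself. For fixed $d$, gradient descent converges to (2.1) on $[0,T]$ as $\eta\to0$, so the counterexample also applies at small positive learning rates.

**Remark 3.3 (comparison with PCA).** For $\nu=p/2$, the top eigenspace of the data covariance is exactly $\mathrm{span}(M)$. Yet (c) gives $\phi=o(1)$ up to time $T$. The exchange completes, in the sense that $\phi(T)=1-o(1)$, if and only if $\log(p/\nu)\ge(1-o(1))\beta_*$.

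### 3.2 Dictionary Recovery Without Augmentations

A linear network cannot remove the noise inside $\mathrm{span}(M)$, with or without augmentation. For this, Wen and Li raise the biases, and we do the same after the turnover. Choose any $T_1\in[e^{2\beta_*}/\lambda,\,T]$, put $T_2=T_1+0.502L/p$, and set
$$b_i(t)=\begin{cases}0,&t<T_1,\\[2pt] \sqrt{2.017L/d}\;e^{(t-T_1)/d}\,\|w_i(t)\|,&T_1\le t<T_2,\\[2pt] \max\{\tfrac34\|w_i(t)\|,\ \sqrt\tau\,d^{-0.004}\},&t\ge T_2.\end{cases}\tag{3.1}$$
This schedule uses no information about $M$.

**Theorem 3.4 (features learned without augmentation).** Let $\nu=0$ and $d^{-1.499}\le\lambda\le d^{-1.001}$, and use the biases (3.1). With probability $1-o(1)$ over the initialization, the following hold for **all** $t\ge T_3:=T_2+L/\lambda$.

- **(a)** Every neuron is a singleton or negligible:
$$\min_{j\in[d],\,\alpha\in\mathbb R}\|w_i-\alpha M_j\|\le\widetilde O\big(d^{-3/2}/\lambda\big)\|w_i\|+\sqrt\tau/d.$$
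- **(b)** Every atom is learned: the vectors $f_t(M_1),\dots,f_t(M_d)$ have disjoint supports and squared norms $\Theta(\tau L)$.
- **(c)** The noise is removed: $f_t(\xi)=0$ with overwhelming probability, and
$$\mathbb E\Big\|f_t(x)-\sum_jz_jf_t(M_j)\Big\|^2=\widetilde O(1/d).$$

**Corollary 3.5 (downstream task performance).** In the setting of Theorem 3.4, let $|w_j^\star|=\Theta(1)$ for all $j$. For every $t\ge T_3$ there is $\theta\in\mathbb R^m$ with
$$\mathbb E\big(\langle\theta,f_t(x)\rangle-\langle w^\star,z\rangle\big)^2=\widetilde O(1/d),\qquad \Pr\big[\mathrm{sign}\langle\theta,f_t(x)\rangle=\mathrm{sign}\langle w^\star,z\rangle\big]=1-o(1).$$

The range of $\lambda$ is exactly the one used with augmentation in [1]. The augmented guarantee there allows $O(1)$ atoms per neuron and covers the times $[d^{1.01},d^{1.99}]$. For $\lambda\ge d^{-1.009}$, the unaugmented network finishes before that window opens.

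**Remark 3.6 (the separation can reverse).** Let the $M_j$ be standard basis vectors, a case excluded in [1]. Given the mask, the two views produced by RandomMask are then independent and symmetric. Since $f$ is odd, Jensen's inequality bounds the augmented loss below by $\tau\log(N+1)$, its value at $W=0$. So $W=0$ is the unique minimizer of the regularized augmented objective, while Theorem 3.4 still applies.

## 4 Proof Intuition: The Feature Turnover Principle

Take $\tau=1$ and zero biases. Let $\beta$ be the squared norm of $WM_j$, which is nearly the same for all $j$. Let $\bar u=\mathbb E\sum_n\ell_n$ be the softmax mass on the negatives.

**Why do the features keep moving?** Dense directions grow at rate $\bar u(\sigma^2+\nu)-\lambda$, so the norm stabilizes when $\bar u\approx\lambda/\sigma^2$. A difference in growth rates accumulates in proportion to $\int\bar u\,dt$. The initial growth of the norm contributes only $O(L/\sigma^2)$ to this integral, which is too little to matter. This is the regime described in [1]. Weight decay contributes a further $\lambda t/\sigma^2$, which grows without bound.

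**Why is the law logarithmic?** A sample containing atom $j$ is easier to recognize, and its softmax mass is smaller by a factor $e^{-\beta}$. Sparse directions therefore grow at rate
$$\bar u(\sigma^2+pe^{-\beta})-\lambda.$$
Learning an atom reduces its own advantage. This gives $\beta\approx\log(\lambda t)$, until either $pe^{-\beta}=\nu$ or the whole weight budget $\beta_*$ is used.

**Why do singletons emerge?** The turnover rescales the vectors $WM_j$ but barely rotates them. The randomness of the initialization survives, so each atom still has lucky neurons at time $T_1$. The rising bias amplifies them. Finally, since $3/4>1/\sqrt2$, the last bias lets at most one atom activate a neuron on its own. Weight decay removes everything else.

## 5 Conclusion and Discussion

In the sparse coding model with isotropic noise and weight decay, augmentation is not needed to learn the sparse features. A converged contrastive loss says little about whether the features have converged. A theory of the necessity of augmentation needs another ingredient, such as a limited training time or anisotropic noise, and Theorem 3.1 quantifies both.

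Our results are asymptotic and concern the population flow. As in [1], the biases are set by hand. Minibatch noise and trained biases remain to be understood.

# Appendix: Complete Proofs

## A Preliminaries

The dynamics are rotation equivariant, so we take $M_j=e_j$. We call a vector *dense* if it is orthogonal to $e_1,\dots,e_d$. Dividing weights and biases by $\sqrt\tau$ preserves (2.1), so we take $\tau=1$.

Negating all $N+1$ samples preserves their law and the $\ell_n$. Hence, for any $F$ that is odd under this operation,
$$\mathbb E[Fz_j]=p\,\mathbb E[F\mid z_j=1].\tag{A.1}$$

We often restrict expectations to events of overwhelming probability. All integrands have polynomially bounded second moments after their factor $\|w_i\|$ or $\|We\|$ is taken out. By Cauchy–Schwarz, the discarded part is $d^{-\omega(1)}$ times that factor.

Each induction below is a continuity argument. We assume the hypothesis on an initial time interval and prove it there with strict inequalities.

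Let $\Gamma=W(0)/\sigma_0$, and define
$$\mathcal N_i=\{j\le d:\Gamma_{ij}^2\ge2.016L\},\qquad \mathcal M_j=\{i:j\in\mathcal N_i\}.$$
Neuron $i$ is *lucky for $j$* if $\mathcal N_i=\{j\}$ and $\Gamma_{ij}^2\ge2.018L$.

**Lemma A.1 (initialization).** With probability $1-o(1)$:

- **(a)** The columns of $\Gamma$ have squared norms $m+\widetilde O(\sqrt m)$ and pairwise inner products $\widetilde O(\sqrt m)$. The first $d$ columns form a matrix of norm at most $2\sqrt m$, and the others one of norm at most $2(\sqrt m+\sqrt{d_1})$.
- **(b)** For all $i$, we have $\max_{j\le d}|\Gamma_{ij}|\le3\sqrt L$, $\sum_{j\le d}\Gamma_{ij}^2=(1+o(1))d$ and $\sum_{j\le d}e^{|\Gamma_{ij}|}=O(d)$.
- **(c)** For all $i$ and $j$, we have $|\mathcal N_i|\le200$ and $|\mathcal M_j|\le d^{0.002}$. Every atom has a lucky neuron.

*Proof.* Parts (a) and (b) are standard Gaussian estimates. For the last sum, truncate at $3\sqrt L$ and use Hoeffding's inequality.

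For (c), use $\Pr(\Gamma_{ij}^2\ge2cL)=\Theta(d^{-c}/\sqrt L)$. The probability that some $|\mathcal N_i|$ exceeds $200$ is at most $m(d^{-0.008})^{201}=o(1)$. The size of $\mathcal M_j$ and the number of neurons lucky for $j$ are binomial, with means $\Theta(d^{0.002}/\sqrt L)$ and $\Theta(d^{0.001}/\sqrt L)$. Chernoff and union bounds finish the proof. ∎

We fix such an initialization from now on.

## B Stage I: Feature Turnover

Here $f(x)=Wx$. Write $W=[V,U]$, where $V$ has columns $v_1,\dots,v_d$, and set
$$\beta_j=\|v_j\|^2,\qquad S=\mathbb E\|W\xi\|^2,\qquad Q=S+p\sum_j(1-e^{-\beta_j}),$$
$$\bar u=\mathbb E\sum_n\ell_n,\qquad u_j=\mathbb E\Big[\sum_n\ell_n\,\Big|\,z_j=1\Big].$$
Note that $0\le Q-S\le\min\{pd,\,pS/\sigma^2\}$ and $e^{pd}=\widetilde O(1)$.

**Induction Hypothesis B.1.** For $t\le T$:

1. $\|W\|^2\le L^{2/3}$, and $|\langle v_j,v_k\rangle|\le d^{-1/3}$ for $j\ne k$.
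2. $S\le2\log(N\sigma^2/\lambda)$.
3. Either $\max_j\beta_j\le d^{-0.005}$ or $Ne^{-S}\le d^{-0.0005}$.

### B.1 Gradient Computations

**Lemma B.2.** Whenever the three conditions of Hypothesis B.1 hold,
$$\bar u=\frac{1+O(d^{-0.0004})}{1+e^Q/N},\qquad u_j=\big(1+O(d^{-0.0004})\big)e^{-\beta_j}\bar u.\tag{B.1}$$
Moreover, let $\kappa_j=\sigma^2\bar u+pu_j$ for $j\in[d]$ and $\kappa_0=(\sigma^2+\nu)\bar u$. If $(e,\kappa)=(e_j,\kappa_j)$, or if $e$ is dense and $\kappa=\kappa_0$, then
$$\|\dot We-(\kappa-\lambda)We\|\le\widetilde O(\bar u/d^2)\,\|We\|.\tag{B.2}$$

*Proof.* **The logits.** Let $\mathcal G$ be the event that every sample has at most $L$ active atoms and that all of
$$\langle v_j,W\xi\rangle,\quad\langle v_j,W\xi_n\rangle,\quad\langle W\xi,W\xi_n\rangle,\quad\|W\xi\|^2-S$$
are at most $d^{-1/3}$ in absolute value. These are centered Gaussian polynomials of degree at most two with variance $\widetilde O(1/d)$. So $\mathcal G$ has overwhelming probability, also conditionally on $z_j=1$. On $\mathcal G$,
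$$a_n=-S+\sum_j\beta_jz_j(z_{n,j}-z_j)+O(d^{-1/4}),\tag{B.3}$$
and every term of the sum is nonpositive.

Put $u_*=\min\{1,Ne^{-S}\}\ge1/\mathrm{poly}(d)$. On $\mathcal G$ we have
$$\ell_n\le2u_*/N.\tag{B.4}$$
If $Ne^{-S}\le1$, this follows from $\ell_n\le e^{a_n}$. Otherwise the first alternative of condition 3 holds, and all the $a_n$ equal $-S+o(1)$.

**Proof of (B.1).** Under the first alternative, $a_n=-Q+\widetilde O(d^{-0.005})$ on $\mathcal G$, which suffices. Under the second, $\sum_n\ell_n=(1+O(d^{-0.0005}))\sum_ne^{a_n}$ on $\mathcal G$. By independence,
$$\mathbb E\exp\Big(\sum_j\beta_jz_j(z_{n,j}-z_j)\Big)=\prod_j(1-p+pk_j),\qquad k_j=e^{-\beta_j}(1-p+p\cosh\beta_j).$$
The product equals $(1+\widetilde O(1/d))e^{S-Q}$. Conditioning on $z_j=1$ replaces its $j$-th factor by $k_j=e^{-\beta_j}(1+O(d^{-1/2}))$. This proves (B.1). In particular, $u_*\le\widetilde O(\bar u)$.

**A derivative estimate.** Suppose the logits move with velocities $c_n$, and let $\ell_n'$ be the resulting derivatives. For any numbers $q_n$, the sum $\sum_n\ell_n'q_n$ is the covariance of $q$ and $c$ under the softmax distribution, with both set to zero on the positive sample. Hence
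$$\Big|\sum_n\ell_n'q_n\Big|\le\Big(\sum_n\ell_nq_n^2\Big)^{1/2}\Big(\sum_n\ell_nc_n^2\Big)^{1/2}.$$
Take $c_n=\langle We,W(x_n-2x)\rangle$ and $q_n=\langle e',x-x_n\rangle$ for an arbitrary unit vector $e'$. The data covariance has norm $\widetilde O(1/d)$, so (B.4) gives
$$\Big\|\mathbb E\sum_n\ell_n'(x-x_n)\Big\|\le\widetilde O(\bar u/d)\,\|We\|.\tag{B.5}$$

**Proof of (B.2).** With $\Phi=\sum_n\ell_n(x-x_n)$, we have $\dot We=W\,\mathbb E[\Phi\langle e,x\rangle]-\lambda We$. The derivative of $a_n$ with respect to $x$ along $e$ is exactly $c_n$. Gaussian integration by parts gives
$$\mathbb E[\Phi\langle e,\xi\rangle]=\sigma_e^2\Big(\bar ue+\mathbb E\sum_n\ell_n'(x-x_n)\Big),$$
where $\sigma_e^2$ is the noise variance along $e$. With (B.5), this settles the dense case.

For $e=e_j$ there is also the signal term. Given $z_j=1$, write $x=x'+e_j$. By (A.1),
$$\mathbb E[\Phi z_j]=pu_je_j+p\,\mathbb E\Big[\sum_n\ell_n(x'-x_n)\,\Big|\,z_j=1\Big].$$
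Interpolate the logits by
$$a_n(\rho)=\langle Wx',W(x_n-x')\rangle-\beta_j+\rho\,\langle v_j,W(x_n-2x')\rangle,\qquad 0\le\rho\le1.$$
At $\rho=1$ these are the true logits. At $\rho=0$ they are even in $(x',x_1,\dots,x_N)$, so the last expectation vanishes. Along the path, (B.3) holds with its $j$-th term replaced by $\beta_j(\rho z_{n,j}-1)\le0$. Thus (B.4) and (B.5) remain valid with $x'$ in place of $x$. Integrating over $\rho$ bounds the last expectation by $\widetilde O(\bar u/d)\|v_j\|$. ∎

### B.2 The Learning Process at the First Stage

*Proof of Induction Hypothesis B.1.* The conditions hold strictly at $t=0$. Assume that they hold on an initial interval.

**The loss plateau.** By Lemma B.2, the squared norm of every column of $W$ has logarithmic derivative $2(1+o(1))\sigma^2\bar u-2\lambda$. So does $S$. Put $y=e^Q/N$ and $\widetilde S=S+p\sum_j\beta_je^{-\beta_j}=(1+o(1))Q$. Then
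$$\frac{\dot y}{y}=\dot Q=2\widetilde S\Big(\frac{(1+o(1))\sigma^2}{1+y}-\lambda\Big).$$
While $y\le1$, we have $\dot Q\ge\sigma^2Q/2$. So $y$ reaches $1$ by time $O(L/\sigma^2)=o(1/\lambda)$, after which $Q\ge L$. For fixed $\varepsilon>0$, we have $\dot y=\Omega(\varepsilon L\sigma^2)$ when $1\le y\le(1-\varepsilon)\sigma^2/\lambda$, and $\dot y<0$ when $y\ge(1+\varepsilon)\sigma^2/\lambda$. Therefore $y\le(1+o(1))\sigma^2/\lambda$ throughout, and for $t\ge1/(2\lambda)$,
$$y=(1+o(1))\frac{\sigma^2}{\lambda},\qquad \bar u=(1+o(1))\frac{\lambda}{\sigma^2},\qquad \|W\|_F^2=(1+o(1))\,d\beta_*.\tag{B.6}$$
This proves condition 2. It also gives $Ne^{-S}\le e^{pd}/y=\widetilde O(d^{-0.001})$ for $t\ge1/(2\lambda)$.

Let $K(t)=\int_0^t\bar u$. Since $1/\mathrm{poly}(d)\le S\le O(L)$, integrating the equation for $\log S$ gives
$$\sigma^2K(t)=(1+o(1))\lambda t+O(L).\tag{B.7}$$

**The columns barely rotate.** Put $\Lambda_j=\sigma_0\exp\int_0^t(\kappa_j-\lambda)$ for $0\le j\le d$. By (B.2), (B.7) and Grönwall's inequality,
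$$\|v_j/\Lambda_j-\Gamma e_j\|\le d^{-0.9}\|\Gamma e_j\|,\qquad \|We/\Lambda_0-\Gamma e\|\le d^{-0.9}\|\Gamma e\|\quad(e\text{ dense}).\tag{B.8}$$
In particular, $\beta_j=(1+\widetilde O(d^{-1/2}))m\Lambda_j^2$.

For $j,k\in[d]$ with $\Lambda_j\ge\Lambda_k$, (B.1) now yields
$$\frac{d}{dt}\log\frac{\Lambda_j}{\Lambda_k}=p(u_j-u_k)\le O(d^{-0.0004})\,p\bar u.$$
Using (B.7), we conclude that
$$\Lambda_j/\Lambda_k=1+O(d^{-0.0002}).\tag{B.9}$$
Let $\beta=\|V\|_F^2/d\le S/(d\sigma^2)=O(\sqrt L)$. Then $\beta_j=\beta+o(1)$ for every $j$.

Lemma A.1(a) and (B.8) give $|\langle v_j,v_k\rangle|=\widetilde O(d^{-1/2})$ and $\|V\|^2=O(\beta)$. For the latter, bound the matrix of column errors by its Frobenius norm. They also give
$$\|U\|^2=O(1/m+1/d_1)\,\|U\|_F^2=o(1).$$
This proves condition 1.

Finally, for $t\le1/\lambda$ we have $\log(\Lambda_j/\Lambda_0)\le2pK(t)=o(L)$. Hence $\beta_j\le d^{o(1)}\|U\|_F^2/d_1\le d^{-0.01+o(1)}$. This completes condition 3. ∎

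*Proof of Theorem 3.1.* **(a)** For $t\ge1/\lambda$ we have $\sum_ne^{a_n}=o(1)$ on $\mathcal G$. Thus $\mathcal L=(1+o(1))\bar u$, and (B.6) applies.

For the other parts, let $r=\phi/(1-\phi)=\|V\|_F^2/\|U\|_F^2$. Then $r(0)=(1+o(1))d/d_1$. Since $e^{-\beta}=d^{-o(1)}$, Lemma B.2 gives
$$\frac{d}{dt}\log r=2\bar u\big((1+o(1))pe^{-\beta}-\nu\big).\tag{B.10}$$
Thus $\phi\le d^{-0.01+o(1)}$ up to time $1/\lambda$. Afterwards, $\beta=(1+o(1))\beta_*\phi$ by (B.6).

**(b)** Until $\beta$ first reaches $1/L$, equations (B.7) and (B.10) give
$$\log r=-\big(1-(1+o(1))t/t_*+o(1)\big)\log(d_1/d).$$
So this happens at time $(1+o(1))t_*$. Since $\nu\le p/2$, the ratio $r$ increases whenever $\beta\le1/2$. Hence $\phi=\widetilde\Omega(1)$ from then on.

**(c)** We may assume $t\ge1/\lambda$. Fix $\varepsilon>0$ and let $B=\log\min\{\lambda t,p/\nu\}$.

Suppose that $\phi(t)\ge B/\beta_*+2\varepsilon$. Then $\log r$ gains at least $\varepsilon$ across some subinterval of $[1/\lambda,t]$ on which $\phi\ge B/\beta_*+\varepsilon$. There, $e^{-\beta}\le e^{-B-\varepsilon\beta_*/2}$. If $e^B=p/\nu$, the derivative (B.10) is negative. If $e^B=\lambda t$, its integral is at most $O(e^{-\varepsilon\beta_*/2})=o(1)$. Both cases are contradictions.

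Conversely, let $\phi_0=\min\{1,B/\beta_*\}-\varepsilon$ and suppose $\phi_0>0$. At times after $1/\lambda$ with $\phi\le\phi_0$, we have $e^{-\beta}\ge e^{-B+\varepsilon\beta_*/2}$. The term $\nu$ in (B.10) is then negligible, and the derivative is at least $e^{\varepsilon\beta_*/3}/t$. Since $e^{\varepsilon\beta_*/3}\gg L$ and $\lambda t\to\infty$, the share $\phi$ reaches $\phi_0$ before time $t$ and cannot cross back.

**(d)** For $\nu=0$ and $t\ge1/\lambda$, the derivative (B.10) is at least $\lambda e^{-1.5\beta_*}$. So for $t\ge e^{2\beta_*}/\lambda$ we have $\log r\ge e^{\beta_*/2}/2-O(L)=\omega(L)$. ∎

*The cosine in Remark 3.2.* On $\mathcal G$, both $\langle Wx,W\xi\rangle$ and $\|W\xi\|^2$ equal $S+O(d^{-1/4})$, while
$$\|Wx\|^2=S+(1+o(1))\beta\|z\|_0+O(d^{-1/4}).$$
In case (d), $S=(1+o(1))d\sigma^2\beta$. Also $\|z\|_0=(1+o(1))pd$ with probability $1-o(1)$. The cosine is then $1-(1+o(1))p/(2\sigma^2)$.

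## C Stage II: Lucky Neurons Grow

From now on $\nu=0$. In this section time is measured from $T_1$, so $0\le t\le0.502L/p$.

Let $s$ be the value of $\Lambda_1$ at the end of Stage I. Then $s^2=(1+o(1))\beta_*/m$. By (B.8), (B.9) and Theorem 3.1(d),
$$w_{ij}(0)=s\big(\Gamma_{ij}+O(d^{-0.0001})\big)\quad(j\le d),\qquad \|w_i^\perp(0)\|\le d^{-\omega(1)},$$
where $w_i^\perp$ is the dense part of $w_i$.

Put $H(t)=sLe^{pt}\le\widetilde O(d^{-0.003})$. We write $\zeta$ for a bound of the form $e^{-\Omega(\sqrt L)}$, which may change from line to line and absorbs powers of $L$.

**Induction Hypothesis C.1.** For every neuron $i$:

1. $\|w_i^\perp\|\le s/L$, and $|w_{ik}-s\Gamma_{ik}|\le s/L$ for $k\in[d]\setminus\mathcal N_i$.
2. $|w_{ij}|\le H$ for $j\in\mathcal N_i$.

### C.1 Gradient Computations

**Lemma C.2.** Under Hypothesis C.1,
$$\|\dot w_i^\perp\|\le\zeta s/d,\qquad |\dot w_{ik}|\le\zeta s/d\quad(k\in[d]\setminus\mathcal N_i),$$
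$$|\dot w_{ij}-pw_{ij}|\le p(b_i+\zeta H)\quad(j\in\mathcal N_i).$$

*Proof.* **Sizes.** The hypothesis and Lemma A.1 give
$$(1-o(1))s\sqrt d\le\|w_i\|\le(1+o(1))s\sqrt d+15H.\tag{C.1}$$
They also give $\|W\|_F^2=\widetilde O(d)$, and $\|We\|\le L$ when $e$ is an atom or a dense unit vector.

Let $\mathcal H$ be the event that every sample has at most $L$ active atoms, and that its noise satisfies $|\langle w_i,\xi\rangle|\le\sigma L\|w_i\|$ for all $i$. This event has overwhelming probability. On it, $|h_i|=\widetilde O(H)$ and $\|f\|=\widetilde O(1)$ at every sample.

**Firing probabilities.** By (C.1), $b_i\ge(1-o(1))s\sqrt{2.017L}\,e^{t/d}$. So there is a constant $\delta>0$ with $|w_{ik}|\le(1-2\delta)b_i$ for all $k\in[d]\setminus\mathcal N_i$. Lemma A.1(b) gives
$$\mathbb E\exp\Big(\sum_{k\notin\mathcal N_i}|w_{ik}z_k|/s\Big)\le e^{O(pd)}=\widetilde O(1).$$
For a small constant $c>0$, define
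$$q_i=\exp(-c\sqrt L\,e^{t/d})+p|\mathcal N_i|.$$
By Markov's inequality, $|\sum_kw_{ik}z_k|\le(1-\delta)b_i$ except with probability $O(q_i)$. This also holds conditionally on $z_k=1$, for any one $k\notin\mathcal N_i$.

The noise $\langle w_i,\xi\rangle$ has standard deviation $\sigma\|w_i\|\ge s$, and $b_i/(\sigma\|w_i\|)=\Theta(L^{1/4})e^{t/d}$. Consequently:

- Neuron $i$ fires with probability $O(q_i)$, with or without this conditioning.
- The density of $\langle w_i,x\rangle$ at $\pm b_i$ is $O(q_i/s)$.

Since $e^{t/d}\ge1+t/d$ and $pd=o(\sqrt L)$, we have $(H/s)^2\exp(-c\sqrt Le^{t/d})\le\zeta$. Together with $H/s\le Ld^{0.502}$ and $\sum_i|\mathcal N_i|\le d^{1.002}$, this gives
$$q_iH/s\le\zeta,\qquad H^2\Big(|\mathcal M_j|+\sum_iq_i\Big)\le\zeta.\tag{C.2}$$

**The noise term.** Let $e$ be an atom or a dense unit vector. On $\mathcal H$ we have $|\partial_ea_n|=\widetilde O(1)$, and hence $|\partial_eA_i|\le|\langle w_i,e\rangle|+\widetilde O(H)$. On the boundary $\langle w_i,x\rangle=\pm b_i$ we have $|A_i|\le\max_n|h_i(x_n)|$, which is independent of $x$ and has mean $\widetilde O(H)$. Gaussian integration by parts, including the boundary terms from $\chi_i$, gives
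$$\big|\mathbb E[A_i\chi_i\langle e,\xi\rangle]\big|\le\widetilde O(\sigma^2q_i)\Big(H+|\langle w_i,e\rangle|\frac Hs\Big)\le\frac\zeta d\big(s+|\langle w_i,e\rangle|\big).$$
Weight decay obeys the same bound, because $\lambda\le\zeta/d$. This proves the claim for $w_i^\perp$.

**The signal term.** By (A.1), its $k$-th coordinate is $p\,\mathbb E[A_i\chi_i\mid z_k=1]$. For $k\notin\mathcal N_i$ this has size $\widetilde O(pq_iH)\le\zeta s/d$.

Now let $j\in\mathcal N_i$ and condition on $z_j=1$. The firing bounds and (C.2) give $\mathbb E[\|f(x)\|^2\mid z_j=1]\le\zeta$. So, except with probability $\zeta$, all $|a_n|\le\zeta$ and $\ell_n=(1\pm\zeta)/N$. Also $\mathbb E|h_i(x_n)|\le\zeta H$. Therefore
$$\mathbb E[A_i\chi_i\mid z_j=1]=\mathbb E[h_i(x)\mid z_j=1]\pm\zeta H=w_{ij}\pm(b_i+\zeta H).$$
The last step uses $|h_i(x)-\langle w_i,x\rangle|\le b_i$. ∎

### C.2 The Learning Process at the Second Stage

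*Proof of Induction Hypothesis C.1.* The stage lasts less than $dL$, so Lemma C.2 gives condition 1 strictly.

For $j\in\mathcal N_i$, use Lemma C.2, (C.1), $e^{t/d}=d^{o(1)}$ and $pd\to\infty$ to obtain
$$|e^{-pt}w_{ij}(t)-w_{ij}(0)|\le\int_0^tpe^{-pt'}(b_i+\zeta H)\,dt'\le(1+o(1))\,s\sqrt{2.017L}.\tag{C.3}$$
Thus $|w_{ij}|\le5s\sqrt Le^{pt}<H$. ∎

A lucky neuron starts with $|w_{ij}(0)|\ge(1-o(1))s\sqrt{2.018L}$. By (C.3), it satisfies $|w_{ij}(t)|=\Omega(s\sqrt Le^{pt})$. We have proved the following.

**Theorem C.3 (end of Stage II).** At time $T_2$, every neuron has norm $\widetilde O(d^{-0.003})$, and its part outside the coordinates $\mathcal N_i$ has norm $\widetilde O(d^{-0.005})$. A neuron lucky for $j$ has $|w_{ij}|\ge d^{-0.003}$.

## D Stage III: Convergence to Singletons

In this section time is measured from $T_2$, and $\mathcal H$ is the event defined in Appendix C. On $\mathcal H$, every sample satisfies $|\langle w_i,x\rangle|\le2\sqrt L\|w_i\|$.

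A neuron with $\mathcal N_i=\varnothing$ starts with norm $\widetilde O(d^{-0.005})$ and has bias at least $d^{-0.004}$. It does not fire on $\mathcal H$. Its norm therefore decays forever, at rate $\lambda\pm d^{-\omega(1)}$.

Assign each other neuron $i$ to an atom $j\in\mathcal N_i$ maximizing $|w_{ij}(0)|$. Let $I_j\subseteq\mathcal M_j$ be the set of neurons assigned to $j$. Negating a neuron preserves the dynamics, so we may assume $w_{ij}(0)\ge0$. For $i\in I_j$, define
$$B_j=\sum_{i\in I_j}\|w_i\|^2,\qquad \mu_i=h_i(e_j),\qquad \gamma_j=p\,\mathbb E\Big[\sum_n\ell_n(1-z_{n,j})\,\Big|\,z_j=1\Big]\ge0.$$
Define $\delta_i(t)$ by
$$w_i(t)=e^{-\lambda t}w_i(0)+\alpha_i(t)e_j+\delta_i(t),\qquad \alpha_i(t)=\int_0^te^{-\lambda(t-t')}\gamma_j\mu_i\,dt'.$$

**Induction Hypothesis D.1.** For all $j$ and all $i\in I_j$, we have $B_j\le L^2$ and $\|\delta_i\|\le d^{-0.0005}b_i$.

We record three consequences. As long as $w_{ij}>-b_i$, we have $\mu_i\ge0$, hence $\alpha_i\ge0$ and $w_{ij}\ge-\|\delta_i\|$. So $\alpha_i\ge0$ throughout. With Theorem C.3, this gives:

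- **(i)** The part of $w_i$ outside $\mathcal N_i$ has norm at most $2d^{-0.0005}b_i$.
- **(ii)** For $k\in\mathcal N_i\setminus\{j\}$, we have $|w_{ik}|\le|w_{ij}|+2\|\delta_i\|$. Hence $|w_{ik}|\le\|w_i\|/\sqrt2+2\|\delta_i\|\le0.95b_i$.
- **(iii)** $\|w_i-w_{ij}e_j\|\le\widetilde O(d^{-0.003})e^{-\lambda t}+\|\delta_i\|$.

By (i) and (ii), on $\mathcal H$ a neuron $i\in I_j$ fires only if $z_j\ne0$ or at least two atoms of $\mathcal N_i$ are active.

### D.1 Gradient Computations

**Lemma D.2.** Under Hypothesis D.1, there is $\epsilon=\widetilde O(d^{-3/2})$ such that for all $j$ and $i\in I_j$,
$$\|\dot w_i-\gamma_j\mu_ie_j+\lambda w_i\|\le\epsilon\|w_i\|.\tag{D.1}$$
Moreover, $\sum_{i\in I_j}\mu_i^2=B_j/16+o(1)$, $\ \sum_{i\in I_j}\mu_iw_{ij}=B_j/4+o(1)$, and
$$\widetilde\Omega(1/d)\,e^{-B_j/16}\le\gamma_j\le Ne^{-B_j/16}+d^{-\omega(1)}.\tag{D.2}$$

*Proof.* **The logits.** Call a neuron *large* if $\|w_i\|\ge d^{-0.002}$. By (iii), a large $i\in I_j$ has $\|w_i-w_{ij}e_j\|\le d^{-0.0005}\|w_i\|$. On $\mathcal H$, it fires only if $z_j\ne0$, and
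$$h_i(x)=\big(z_j/4+\widetilde O(d^{-0.0005})\big)\|w_i\|.$$
The same formula holds at $x=e_j$. The other neurons contribute at most $d^{-0.002}$ to $B_j$. This gives the two sums in the statement.

On $\mathcal H$, at most $Ld^{0.002}$ neurons fire on $x$. Each one that is not large contributes $\widetilde O(d^{-0.004})$ to $a_n$. Thus
$$a_n=\frac1{16}\sum_jB_jz_j(z_{n,j}-z_j)+o(1).\tag{D.3}$$
If $z_j=1\ne z_{n,j}$, then $\ell_n\le e^{a_n}\le2e^{-B_j/16}$, which gives the upper bound in (D.2).

Given $z_j=1$, no other atom of $x$ is active with probability $(1-p)^{d-1}=\widetilde\Omega(1)$. In that case, on $\mathcal H$, every negative with $z_{n,j}=0$ has $\ell_n\ge e^{-B_j/16}/(3N)$. This gives the lower bound.

Let $\widetilde\ell_n$ be the softmax weights computed from the main term of (D.3). Then $\ell_n\le2\widetilde\ell_n$ on $\mathcal H$. For $k\ne j$, the event $z_k\ne0$ has probability $p$, and when $z_k=0$ the weights $\widetilde\ell$ do not depend on the $z_{n,k}$. Hence
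$$\mathbb E\Big[\sum_n\widetilde\ell_n|z_{n,k}|\,\Big|\,z_j=1\Big]\le2p.\tag{D.4}$$

**The gradient.** Write $x'=x-z_je_j$ and $x_n'=x_n-z_{n,j}e_j$. By symmetry,
$$\mathbb E[A_i\chi_ix]=\mathbb E[A_i\chi_ix\mathbf 1_{z_j=0}]+p\,\mathbb E[A_i\chi_ix'\mid z_j=1]+p\,\mathbb E[A_i\chi_i\mid z_j=1]\,e_j.$$
On $\mathcal H$ we have $|A_i|=\widetilde O(\|w_i\|)$. Firing with $z_j=0$ has probability $O(p^2)$. Testing against unit vectors and using Cauchy–Schwarz, the first two terms have norm
$$\widetilde O\big(p\sqrt{\sigma^2+p}\,\big)\|w_i\|=\widetilde O(d^{-3/2})\|w_i\|.$$

For the third term, soft thresholding is 1-Lipschitz, so $|h_i(x)-\mu_iz_j|\le|\langle w_i,x'\rangle|$, and likewise for each $x_n$. When $z_j=1$, it follows that
$$\Big|A_i\chi_i-\mu_i\sum_n\ell_n(1-z_{n,j})\Big|\le2|\langle w_i,x'\rangle|+\sum_n\ell_n|\langle w_i,x_n'\rangle|.$$
This includes the case $\chi_i=0$, where $h_i(x)=0$ forces $|\mu_i|\le|\langle w_i,x'\rangle|$. By (D.4), the conditional expectation of the right side is at most
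$$O(\sigma L)\|w_i\|+4p\sum_{k\le d}|w_{ik}|=\widetilde O(d^{-1/2})\|w_i\|.$$
Multiplying by $p$ proves (D.1). ∎

### D.2 The Learning Process at the Final Stage

*Proof of Induction Hypothesis D.1.* The conditions hold strictly at $t=0$. Since $\lambda\ge d^{-1.499}$, we have $\epsilon/\lambda=\widetilde O(d^{-0.001})$. Whenever $B_j\ge1$, Lemma D.2 gives
$$\dot B_j/B_j=(1/2+o(1))\gamma_j-(2+o(1))\lambda.\tag{D.5}$$
By (D.2), this is negative when $B_j\ge CL$ for a large constant $C$. So $B_j=O(L)$.

Next, (D.1) gives
$$\|\delta_i(t)\|\le\epsilon\int_0^te^{-\lambda(t-t')}\|w_i(t')\|\,dt'.$$
Since $\gamma_j\mu_iw_{ij}\ge0$, the norm $\|w_i\|$ decays at rate at most $\lambda+\epsilon$. For $t-t'\le2L/\lambda$, the integrand is therefore at most $2\|w_i(t)\|$. For earlier times we use $\|w_i(t')\|\le L$. This yields
$$\|\delta_i(t)\|\le(4L\epsilon/\lambda)\|w_i(t)\|+d^{-2}<d^{-0.0005}b_i(t).\tag{D.6}$$
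These estimates are uniform in $t$, so the hypothesis holds for all time. ∎

*Proof of Theorem 3.4.* **(a)** For $t\ge L/\lambda$, combine (iii) with (D.6). The neurons with $\mathcal N_i=\varnothing$ have norm at most $1/d$ by then.

**(b)** While $B_j\le1$, we have $\gamma_j=\widetilde\Omega(1/d)\gg\lambda$. Let $i$ be lucky for $j$. As long as $\|w_i\|\ge d^{-0.003}$, property (i) gives $\mu_iw_{ij}\ge\|w_i\|^2/5$. By Theorem C.3 and (D.1), this neuron grows at rate $\widetilde\Omega(1/d)$, so $B_j$ reaches $1$ within time $\widetilde O(d)$.

For $1\le B_j\le0.008L$, we have $\gamma_j=\widetilde\Omega(d^{-1.0005})\gg\lambda$, and (D.5) is at least $\lambda$. Hence $B_j=\Theta(L)$ for all $t\ge L/\lambda$. By (i) and (ii), $f(e_j)$ is supported on $I_j$. Its squared norm is $B_j/16+o(1)$.

**(c)** We have $f(\xi)=0$ on $\mathcal H$, because $b_i\ge\frac34\|w_i\|$. For $t\ge L/\lambda$, property (iii) gives $\|w_i-w_{ij}e_j\|\le2d^{-0.0005}b_i$ for every $i\in I_j$. So on $\mathcal H$ such a neuron fires only when $z_j\ne0$. Therefore
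$$\mathbb E(h_i(x)-\mu_iz_j)^2\le\big(p(\sigma^2+p)+d^{-\omega(1)}\big)\|w_i\|^2.$$
Summing over the neurons and using $\sum_jB_j=O(dL)$ completes the proof. ∎

*Proof of Corollary 3.5.* Take $\theta=\sum_jw_j^\star f(e_j)/\|f(e_j)\|^2$ and let $\Delta=f(x)-\sum_jz_jf(e_j)$. The prediction error is $\langle\theta,\Delta\rangle$. On $\mathcal H$, the vector $\Delta$ is supported on at most $L$ of the sets $I_j$, and the restriction of $\theta$ to these sets has norm $O(1)$. Theorem 3.4(c) gives the regression bound.

For classification we use the Erdős–Littlewood–Offord inequality [17]: a sum of $k$ numbers of magnitude at least $c$, with independent uniform signs, lies in $(-c,c)$ with probability $O(k^{-1/2})$. Since $\|z\|_0\to\infty$ in probability, we have $|\langle w^\star,z\rangle|\ge\min_j|w_j^\star|$ with probability $1-o(1)$. The regression bound and Markov's inequality then show that the signs agree with probability $1-o(1)$. ∎
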